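\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,booktabs,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Half and No More: Characterizing AverageOrRandomRank under Strategyproofness in Expectation on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random Rank is the only facility location mechanism on the line that is universally truthful, universally anonymous and Strong Proportional in expectation. We study how much more can be achieved under the weaker, standard requirement of strategyproofness in expectation. Our main theorem states that on the real line, exactly one ex-post efficient mechanism is strategyproof in expectation and chooses the average with probability at least $\frac12$ on every profile: the even mixture of the average and Random Rank. No anonymity, monotonicity, continuity or invariance is assumed, and the same proof characterizes the Left-Right-Middle mechanism. The mixture is also optimal on each individual profile. Among mechanisms that are strategyproof in expectation and whose expected location is always the average, it minimizes every agent's expected cost and every convex objective. Finally, we show that the constant $\frac12$ is not special to the average. A monotone, shift invariant and ex-post efficient mechanism that is strategyproof in expectation is matched within a factor of two, for all agents and profiles, by a single universally truthful mechanism. For monotone mechanisms that are shift and scale invariant, we give a necessary and sufficient condition for strategyproofness in expectation.
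\end{abstract}

\section{Introduction}
When one facility must serve agents on a line, the average of their locations is the natural proportional outcome, since each group pulls it with a force proportional to its size. It is also easy to manipulate, as an agent gains by exaggerating. Aziz, Lam, Suzuki and Walsh~\cite{ALSW} showed that randomization resolves this conflict ex ante. Their Random Rank mechanism returns a uniformly random order statistic of the reports. They proved that it is the only lottery over anonymous strategyproof rules that satisfies, in expectation, a fairness axiom called Strong Proportionality.

Random Rank never compromises, as the facility always ends up at some agent's location. Aziz et al.\ therefore also considered mechanisms that are only strategyproof \emph{in expectation}. Their AverageOrRandomRank$-p$ mechanism returns the average with probability $p$ and otherwise runs Random Rank, and it is strategyproof in expectation exactly when $p\le\frac12$. This settles one family of mechanisms, but it leaves the underlying question open. How fair can the realized outcome be if we may use any mechanism that is strategyproof in expectation, and is there a best one?

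The question is harder than its universally truthful counterpart, where Moulin's theorem~\cite{Moulin} describes the rules in the support. Under strategyproofness in expectation there is no such description. Both the outcomes and their probabilities may depend on the reports, and a lie may be deterred by spreading the lottery out. Feldman and Wilf~\cite{FW} and Feigenbaum, Sethuraman and Ye~\cite{FSY} asked for characterizations of these mechanisms. The usual lower bounds show that every mechanism has some bad profile, which does not determine what a mechanism can do on a given profile.

\paragraph{Contributions}
Our main result is that on the real line, AverageOrRandomRank$-\frac12$ is the only ex-post efficient mechanism that is strategyproof in expectation and always gives the average probability at least $\frac12$ (Theorem~\ref{thm:main}). The hypothesis leaves the other half of the lottery free, and incentives force it to be Random Rank. The theorem extends to weighted averages with positive weights and to the midrange.

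We then prove that this mechanism is optimal on every profile, in two senses. Among mechanisms whose expected location is always the average, it is best for every agent and every convex objective (Theorem~\ref{thm:convex}). Among monotone mechanisms that are Strong Proportional in expectation, its distance from the average is stochastically smallest (Theorem~\ref{thm:tails}). With Strong Proportionality alone, an agent's cost can be lower by a factor that is unbounded in the number $n$ of agents, but at most $O(\log n)$ (Theorem~\ref{thm:log}).

Finally, we drop fairness. For monotone, shift invariant and ex-post efficient mechanisms, relaxing universal truthfulness gains at most a factor of two (Theorem~\ref{thm:half}). Adding scale invariance, we characterize strategyproofness in expectation, bound the variance in terms of the gradient of the expected location, and identify the mechanisms that attain the lower bound (Theorem~\ref{thm:median}). Table~\ref{tab} lists the assumptions of each result. The proofs of Theorems~\ref{thm:log} and~\ref{thm:median} are in the appendix.

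\begin{table}[t]
\centering\small
\begin{tabular}{clp{5.4cm}p{5.4cm}}
\toprule
\textbf{Theorem}&\textbf{Domain}&\textbf{Assumptions}&\textbf{Conclusion}\\
\midrule
\ref{thm:main}&$\R$&ex-post efficient; the average always has probability $\ge\frac12$&the mechanism is $H$\\
\ref{thm:convex}&$\R$, $[0,1]$&the expected location is always the average&$H$ is best for every convex cost\\
\ref{thm:tails}&$\R$, $[0,1]$&monotone; Strong Proportional in expectation&$H$ is stochastically closest to the average\\
\ref{thm:log}&$\R$, $[0,1]$&Strong Proportional in expectation&$H$ is within $O(\log n)$ for every agent\\
\ref{thm:half}&$\R$&monotone; shift invariant; ex-post efficient&a universally truthful mechanism is within a factor $2$\\
\ref{thm:median}&$\R$&monotone; shift and scale invariant&a characterization of the class\\
\bottomrule
\end{tabular}
\caption{Results on mechanisms that are strategyproof in expectation. Here $H$ denotes AverageOrRandomRank$-\frac12$.}
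\label{tab}
\end{table}

\section{Related Work}
\paragraph{Randomized social choice functions.}
Gibbard~\cite{Gibbard} characterized randomized voting schemes that are strategyproof with respect to stochastic dominance. Ehlers et al.~\cite{EPS} and Peters et al.~\cite{PRSS} did so for single-peaked preferences. These results need incentive constraints for all utility functions consistent with an agent's ordering, and the characterization in~\cite{ALSW} needs them for every realization of the random choices. We have one constraint per misreport, on expected distance. The mechanism that we characterize violates both stronger notions.

\paragraph{Facility location problems.}
The mechanisms that our theorems single out are known. Left-Right-Middle is due to Procaccia and Tennenholtz~\cite{PT}. Feldman and Wilf~\cite{FW} introduced the even mixture of the average and a random dictator, which has the same output distribution as AverageOrRandomRank$-\frac12$. Their \emph{parameterized boomerang} family contains the mechanisms $H_v$ defined below, and they proved that it is strategyproof in expectation. Our contribution is the converse direction, namely uniqueness and optimality on each profile.

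The closest earlier arguments concern profiles with two locations. Feldman and Wilf use a sequence of such profiles to show that their mixture has the best worst-case ratio, $\frac32$, for the sum of squared costs. Feigenbaum et al.~\cite{FSY} characterize symmetric, shift and scale invariant mechanisms for two agents. They show that the ex-post efficient ones put probability at least $\frac12$ on the two reports. Our two-location steps are in the spirit of these arguments. Procaccia et al.~\cite{PWZ} trade off variance against the worst-case ratio. Recently, Huang et al.~\cite{Huang} separated the two notions of truthfulness by their worst-case ratios in linear regression, and Barak and Talgam-Cohen~\cite{BT} compared ex-ante and ex-post egalitarian objectives.

\paragraph{Fairness in collective decision problems.}
Proportionality was studied for budget aggregation by Freeman et al.~\cite{FPPV} and for deterministic facility location by Aziz, Lam, Lee and Walsh~\cite{ALLW}. Strong Proportionality comes from~\cite{ALSW}. Caragiannis et al.~\cite{CPS} ask how accurately generalized medians can estimate a mean. In that statistical language, Theorem~\ref{thm:convex} gives the unbiased estimator of the sample average that has uniformly minimum variance subject to strategyproofness in expectation.

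\section{Preliminaries}
There are $n\ge2$ agents $N=\{1,\dots,n\}$, and the domain $X$ is either $\R$ or $[0,1]$. A profile is a vector $x\in X^n$, and $\bar x$ is its average. We write $x\vee t$ and $x\wedge t$ for the profiles with entries $\max(x_i,t)$ and $\min(x_i,t)$. The profile with $S\subseteq N$ at $\beta$ and all other agents at $\alpha$ is $x^S(\alpha,\beta)$.

A \emph{mechanism} $f$ assigns to each profile a random location $f(x)\in X$ with finite mean. We identify mechanisms that have the same output distribution on every profile. For $t\in\R$, let
\[
c_f(t,x)=\E|t-f(x)|,\qquad m_f(x)=\E f(x).
\]

\begin{definition}[Strategyproof in expectation]
A mechanism $f$ is \emph{strategyproof in expectation} if $c_f(x_i,x)\le c_f(x_i,(x_i',x_{-i}))$ for all profiles $x$, agents $i$ and reports $x_i'\in X$.
\end{definition}

A mechanism is \emph{universally truthful} if it is a fixed lottery over deterministic strategyproof rules. The following properties are assumed only where they are named.
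\begin{itemize}
\item $f$ is \emph{ex-post efficient} if $\min_i x_i\le f(x)\le\max_i x_i$ almost surely, for every $x$.
\item $f$ is \emph{monotone} if $\Pr[f(x)\ge r]\le\Pr[f(x')\ge r]$ for all $r$ whenever $x\le x'$ coordinatewise.
\item On $X=\R$, $f$ is \emph{shift invariant} if $f(x+b\mathbf 1)$ is distributed as $f(x)+b$ for all $b\in\R$. It is \emph{scale invariant} if $f(ax)$ is distributed as $af(x)$ for all $a>0$.
\end{itemize}

We use two standard facts. The first is the partial group strategyproofness of Lu et al.~\cite{LSWZ}.

\begin{lemma}\label{lem:move}
Let $f$ be strategyproof in expectation. If $x'$ is obtained from $x$ by moving any set of agents to $t\in X$, then $c_f(t,x')\le c_f(t,x)$.
\end{lemma}
\begin{proof}
Move the agents one at a time. Each step replaces a misreport of an agent located at $t$ by the truth.
\end{proof}

\begin{lemma}[{see \cite[Section 3.A]{SS}}]\label{lem:cx}
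For an integrable random variable $Y$, the function $t\mapsto\E|t-Y|$ determines the distribution of $Y$, and $\Var Y=\int(\E|t-Y|-|t-\E Y|)\,dt$. If $\E Y=\E Y'$ and $\E|t-Y|\le\E|t-Y'|$ for all $t$, then $\E\varphi(Y)\le\E\varphi(Y')$ for every convex $\varphi:\R\to\R$.
\end{lemma}

\subsection*{Lotteries over Generalized Medians}
A \emph{capacity} is a function $v:2^N\to[0,1]$ that is nondecreasing under inclusion, with $v(\emptyset)=0$ and $v(N)=1$. It is \emph{interior} if $0<v(S)<1$ for all other $S$. With $U$ uniform on $(0,1]$, define
\[
Z_v(x)=\max_{S:\,v(S)\ge U}\ \min_{i\in S}x_i,\qquad \mu_v(x)=\E Z_v(x).
\]
For each value of $U$ this is a generalized median rule, which is strategyproof~\cite{Moulin}. Hence $Z_v$ is universally truthful. We have $\Pr[Z_v(x)\ge r]=v(\{i:x_i\ge r\})$, and likewise with strict inequalities. The function $\mu_v$ is the Choquet integral of $x$. It is nondecreasing and commutes with shifts. So moving some agents a distance $\delta$ in one direction moves $\mu_v$ in that direction by between $0$ and $\delta$.

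\begin{definition}
The mechanism $H_v$ returns $\mu_v(x)$ with probability $\frac12$ and runs $Z_v$ otherwise.
\end{definition}

For $v(S)=|S|/n$, the lottery $Z_v$ is Random Rank, $\mu_v(x)=\bar x$, and $H_v$ is AverageOrRandomRank$-\frac12$, which we denote by $H$. If $v(S)=\frac12$ for all nonempty proper $S$, then $\mu_v$ is the midpoint of the extreme reports and $H_v$ is Left-Right-Middle. Both capacities are interior.

For a fixed $v$, we split the expected distance from $t$ to $Z_v(x)$ into two parts:
\begin{align*}
A(t,x)&=\E(Z_v(x)-t)^+=\mu_v(x\vee t)-t,\\
B(t,x)&=\E(t-Z_v(x))^+=t-\mu_v(x\wedge t).
\end{align*}
Since $A-B=\mu_v(x)-t$, we have
\begin{equation}\label{eq:max}
c_{H_v}(t,x)=\tfrac12(A+B)+\tfrac12|A-B|=\max\{A(t,x),B(t,x)\},
\end{equation}
and the maximum equals $A$ when $t\le\mu_v(x)$. Moving an agent to $t$ increases neither $A$ nor $B$. This recovers the result of~\cite{FW} that $H_v$ is strategyproof in expectation.

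\section{Proportional Fairness Axioms}
Both of our axioms compare an agent's cost with its cost under a random dictator:
\begin{equation}\label{eq:fair}
c_f(x_i,x)\le\frac1n\sum_{j\in N}|x_i-x_j|\qquad\forall i\in N.
\end{equation}

\begin{definition}[Strong Proportionality in expectation~\cite{ALSW}]
A mechanism is \emph{Strong Proportional in expectation} if \eqref{eq:fair} holds on every profile with at most two occupied locations.
\end{definition}

\begin{definition}[Full Proportionality in expectation]
A mechanism is \emph{Fully Proportional in expectation} if \eqref{eq:fair} holds on every profile.
\end{definition}

Random Rank satisfies \eqref{eq:fair} with equality, and $H$ satisfies it by \eqref{eq:max}.

\begin{proposition}\label{prop:fair}
If \eqref{eq:fair} holds at $x$, then $m_f(x)=\bar x$, and $f(x)$ lies between the extreme reports almost surely.
\end{proposition}
\begin{proof}
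Let $\alpha$ and $\beta$ be the smallest and largest reports. Then
\[
m_f(x)-\alpha\le c_f(\alpha,x)\le\bar x-\alpha,\qquad \beta-m_f(x)\le c_f(\beta,x)\le\beta-\bar x.
\]
Adding the two chains shows that all four inequalities are equalities, which gives both statements.
\end{proof}

In particular, the average is the only location that is fair \emph{ex post} on a profile with two locations. We ask how often it can be chosen.

\section{Characterization of AverageOrRandomRank}
Our main result is the following. Taking $v(S)=|S|/n$ characterizes AverageOrRandomRank$-\frac12$, and taking $v(S)=\frac12$ characterizes Left-Right-Middle.

\begin{theorem}\label{thm:main}
Let $X=\R$ and let $v$ be an interior capacity. A mechanism $f$ is ex-post efficient, strategyproof in expectation, and satisfies $\Pr[f(x)=\mu_v(x)]\ge\frac12$ on every profile if and only if it is $H_v$.
\end{theorem}

The proof follows a group of agents that pays more under $f$ than under $H_v$. Pushing the group away from $\mu_v$ passes its excess cost to a neighbouring group. Eventually two adjacent groups pass the excess back and forth while moving apart forever, and a third group leaves no room for this.

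\begin{proof}
$(\impliedby)$ By construction, $H_v$ is ex-post efficient and gives $\mu_v(x)$ probability at least $\frac12$. It is strategyproof in expectation by \eqref{eq:max}.

$(\implies)$ Write $\mu=\mu_v$, and define the excess cost and the bias by
\[
e(t,x)=c_f(t,x)-c_{H_v}(t,x),\qquad b(x)=m_f(x)-\mu(x).
\]
Given a profile $x$, let $y_1<\dots<y_k$ be its occupied locations, and call the agents at $y_j$ \emph{group $j$}. By ex-post efficiency,
\begin{equation}\label{eq:ends}
e(t,x)=b(x)\ \text{ for }t\le y_1,\qquad e(t,x)=-b(x)\ \text{ for }t\ge y_k.
\end{equation}
By hypothesis, $f(x)$ is an even mixture of $\mu(x)$ and some lottery $R(x)$. Hence
\[
2e(t,x)=\E|t-R(x)|-\E|t-Z_v(x)|.
\]
The first term is convex in $t$, and the second is affine between consecutive occupied locations. Therefore
\begin{equation}\label{eq:convex}
e(\cdot,x)\text{ is convex on each interval }[y_j,y_{j+1}].
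\end{equation}
Reflecting the line preserves the hypotheses, with $v$ replaced by the interior capacity $S\mapsto1-v(N\setminus S)$. So the mirror image of each statement below also holds.

\medskip
\noindent\textbf{Claim 1:} Suppose that $0<\delta\le\mu(x)-y_j$, and that $\delta\le y_j-y_{j-1}$ if $j>1$. Let $x'$ be obtained by moving group $j$ left by $\delta$, and let $\gamma=y_{j+1}-y_j$. Then
\[
e(y_j,x)\le\frac{\gamma}{\gamma+\delta}\,e(y_j-\delta,x')+\frac{\delta}{\gamma+\delta}\,e(y_{j+1},x').
\]
\begin{proof}[Proof of Claim 1]
Note that $j<k$, as $y_j<\mu(x)\le y_k$. Lemma~\ref{lem:move} gives $c_f(y_j,x)\le c_f(y_j,x')$. We have $\mu(x')\ge\mu(x)-\delta\ge y_j$ and $x'\vee y_j=x\vee y_j$. So by \eqref{eq:max},
\[
c_{H_v}(y_j,x')=A(y_j,x')=A(y_j,x)=c_{H_v}(y_j,x).
\]
Thus $e(y_j,x)\le e(y_j,x')$. Now apply \eqref{eq:convex} to $x'$ on the interval $[y_j-\delta,y_{j+1}]$.
\end{proof}

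\noindent\textbf{Claim 2:} If $x$ has at most two occupied locations, then $b(x)=0$.
\begin{proof}[Proof of Claim 2]
For one location this is ex-post efficiency. Otherwise let $L=y_2-y_1$ and $q=v(S)\in(0,1)$, where $S$ is group $2$. Then $\mu(x)-y_1=qL$. Claim~1 with $j=1$ and $\delta=qL$, together with \eqref{eq:ends}, gives
\[
b(x)\le\frac{1-q}{1+q}\,b(x'),
\]
where the two groups of $x'$ are $(1+q)L$ apart. By ex-post efficiency, the bias is at most the distance between the groups. Iterating $r$ times therefore gives $b(x)\le(1-q)^rL$. Hence $b(x)\le0$, and the mirror argument gives $b(x)\ge0$.
\end{proof}

Call group $j$ \emph{overcharged} at $x$ if $e(y_j,x)>0$.

\medskip
\noindent\textbf{Claim 3:} No group is overcharged at any profile.
\begin{proof}[Proof of Claim 3]
We use induction on the number $k$ of occupied locations. For $k\le2$, apply Claim~2 and \eqref{eq:ends}. Let $k\ge3$. We first prove the following statement.
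\begin{quote}
$(*)$ If group $j$ is overcharged at $x$ and $d:=\mu(x)-y_j>0$, then group $j$ can be moved left by at least $d$, without reaching another group, so that group $j+1$ is overcharged at the new profile.
\end{quote}
Suppose not. Starting from $x^0=x$, move group $j$ left in steps of length $d$, obtaining $x^1,x^2,\dots$. If $j>1$, stop on reaching $y_{j-1}$, shortening the last step if necessary. These moves do not decrease the distance from group $j$ to $\mu$, so Claim~1 applies to each of them. For $r\ge1$ we have $e(y_{j+1},x^r)\le0$. This holds by supposition if $x^r$ has $k$ locations, and by induction otherwise. Writing $s_r$ for the position of group $j$ in $x^r$, Claim~1 now shows that
\[
\frac{e(s_r,x^r)}{y_{j+1}-s_r}
\]
is nondecreasing in $r$. It is positive at $r=0$.

If $j>1$, the last profile has $k-1$ locations and an overcharged group, contradicting the induction hypothesis. If $j=1$, then $b(x^r)=e(s_r,x^r)\to\infty$. Let $\hat x^r$ be obtained from $x^r$ by moving groups $2,\dots,k$ to $y_k$. Lemma~\ref{lem:move} with $t=y_k$ and ex-post efficiency give $m_f(x^r)\le m_f(\hat x^r)$. By Claim~2,
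\[
m_f(\hat x^r)=\mu(\hat x^r)\le\mu(x^r)+y_k-y_2.
\]
So $b(x^r)\le y_k-y_2$ for all $r$, again a contradiction. This proves $(*)$.

Next consider moving one group $j$ while preserving the order of the groups. Let $x(s)$ be the profile in which it is at $s$. By Lemma~\ref{lem:move},
\[
c_f(s,x(s))\le c_f(s,x(s'))\le c_f(s',x(s'))+|s-s'|.
\]
The same holds for $H_v$, so the group's excess cost is continuous in its position. Moreover, $\mu=\sum_l w_ly_l$ for probabilities $w_l$ that depend only on the ordered groups. Since $v$ is interior, $w_1,w_k>0$, and so every $w_l<1$. Thus $y_j-\mu$ is strictly increasing in $y_j$. Consequently, an overcharged group located exactly at $\mu$ can be moved slightly to either side of $\mu$ and remain overcharged.

Now suppose that some group is overcharged at a profile with $k$ locations. By the last paragraph and by symmetry, we may assume that it lies strictly to the left of $\mu$. Among all such groups and profiles, choose one with the largest index $j$. By $(*)$ we reach a profile at which $y_j<\mu$ and group $j+1$ is overcharged. The choice of $j$ implies $y_{j+1}\ge\mu$. After moving group $j+1$ slightly to the right if necessary, it is overcharged and
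\[
y_j<\mu<y_{j+1}.
\]
Let $d_0>0$ be the smaller of $\mu-y_j$ and $y_{j+1}-\mu$. Neither distance decreases when group $j$ moves left or group $j+1$ moves right. We can therefore apply the mirror image of $(*)$ to group $j+1$, then $(*)$ to group $j$, and continue alternating forever. Each application moves one of the two groups outward by at least $d_0$ without reaching another group. The other groups stay fixed, and at least one exists because $k\ge3$. This is impossible.
\end{proof}

Claim~3 and \eqref{eq:ends} give $b(x)=0$ for every $x$. Together with \eqref{eq:convex}, they also give $e(t,x)\le0$ for all $t$. Since $m_f=\mu_v$, Lemma~\ref{lem:lower} below gives $e(t,x)\ge0$. Hence $c_f=c_{H_v}$, and $f=H_v$ by Lemma~\ref{lem:cx}.
\end{proof}

It remains to prove the lower bound used in the last step. It holds on both domains and for every capacity.

\begin{lemma}\label{lem:lower}
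If $f$ is strategyproof in expectation and $m_f=\mu_v$, then $c_f(t,x)\ge c_{H_v}(t,x)$ for all $t\in\R$ and all profiles $x$.
\end{lemma}
\begin{proof}
If $t\notin X$, both sides equal $|t-\mu_v(x)|$. If $t\in X$, Lemma~\ref{lem:move} gives
\[
c_f(t,x)\ge c_f(t,x\vee t)\ge m_f(x\vee t)-t=A(t,x).
\]
Using $x\wedge t$ in the same way gives $c_f(t,x)\ge B(t,x)$. Now apply \eqref{eq:max}.
\end{proof}

\begin{remark}
On profiles with at most two locations, the proof uses only other such profiles. So no ex-post efficient mechanism on $\R$ is strategyproof in expectation and chooses the average with probability above $\frac12$ on all of them. This is a quantitative counterpart of the deterministic impossibility in~\cite[Proposition 1]{ALSW}.
\end{remark}

None of the three properties in Theorem~\ref{thm:main} can be omitted. Without strategyproofness we could always return the average. If the threshold $\frac12$ is lowered to $p$, then AverageOrRandomRank$-p$ also qualifies.

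For efficiency, take $n=2$ and $0<\varepsilon<\frac12$. Return $\bar x$ with probability $1-\varepsilon$, and each of the points $\bar x\pm\frac{1-\varepsilon}{2\varepsilon}|x_1-x_2|$ with probability $\frac\varepsilon2$. Then
\[
c_f(t,x)=\max\{|t-\bar x|,\ (1-\varepsilon)|t-x_1|,\ (1-\varepsilon)|t-x_2|\}.
\]
An agent at distance $D$ from the other report pays $(1-\varepsilon)D$ when truthful, and at least this much otherwise.

The proof moves agents arbitrarily far, and we do not claim Theorem~\ref{thm:main} for $X=[0,1]$. The results of the next section hold on both domains.

\section{Optimal Ex-ante and Ex-post Fairness}
A mechanism might avoid the exact average and still do well by concentrating near it. We now compare $H$ with such mechanisms.

\begin{theorem}\label{thm:convex}
Let $v$ be a capacity, and let $f$ be strategyproof in expectation with $m_f=\mu_v$. Then for every profile $x$ and every convex $\varphi:\R\to\R$,
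\[
\E\varphi(H_v(x))\le\E\varphi(f(x)).
\]
The two variances are equal only if $f(x)$ and $H_v(x)$ have the same distribution. In particular, these statements hold for $H$ and any $f$ that is strategyproof in expectation and Fully Proportional in expectation.
\end{theorem}
\begin{proof}
The inequality follows from Lemmas~\ref{lem:cx} and~\ref{lem:lower}. The difference of the variances is the integral of the continuous, nonnegative function $c_f(\cdot,x)-c_{H_v}(\cdot,x)$. If it is zero, the distributions agree. The last statement follows from Proposition~\ref{prop:fair}.
\end{proof}

Each agent's distance, the maximum distance and every $L_p$ norm of the distances ($p\ge1$) are convex in the facility location. So under Full Proportionality, all agents and all these objectives agree that $H$ is best. By \eqref{eq:max}, every agent strictly between the extremes strictly prefers $H$ to Random Rank. On the profile $(0,\frac12,1)$, for example, the middle agent pays $\frac13$ under Random Rank and $\frac16$ under $H$, and $\frac16$ is optimal.

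For monotone mechanisms, fairness on two locations already constrains every profile.

\begin{theorem}\label{thm:tails}
Let $f$ be monotone, strategyproof in expectation and Strong Proportional in expectation. Then for all $x$ and $r$,
\[
\Pr[f(x)\ge r]\ge\frac{|\{i:x_i\ge r\}|}{2n},\qquad
\Pr[f(x)\le r]\ge\frac{|\{i:x_i\le r\}|}{2n}.
\]
Consequently $\Pr[|f(x)-\bar x|\ge d]\ge\Pr[|H(x)-\bar x|\ge d]$ for every $d>0$. Equality holds for all $d$ only if $f(x)$ and $H(x)$ have the same distribution.
\end{theorem}
\begin{proof}
First let $x=x^S(\alpha,\beta)$ with $\alpha<\beta$ and $q=|S|/n\in(0,1)$. For $t\in(\alpha,\beta)$, Proposition~\ref{prop:fair} and Lemma~\ref{lem:move} give
\[
t-\alpha-q(\beta-\alpha)+2\E(f(x)-t)^+=c_f(t,x)\ge c_f(t,x\wedge t)=(1-q)(t-\alpha).
\]
Thus $\E(f(x)-t)^+\ge\frac q2(\beta-t)$. Since $f(x)\le\beta$, we obtain $\Pr[f(x)>t]\ge\frac q2$. Letting $t\uparrow\beta$ gives $\Pr[f(x)=\beta]\ge\frac q2$.

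For a general profile, let $S=\{i:x_i\ge r\}$ and $\alpha=\min_i x_i$. If $S$ is nonempty and proper, then $x\ge x^S(\alpha,r)$, and monotonicity gives the first inequality. If $S=N$, compare $x$ with $\alpha\mathbf 1$ instead. The case $S=\emptyset$ is trivial, and the second inequality is symmetric.

At $r=\bar x+d$ and $r=\bar x-d$ respectively, the two lower bounds are the tail probabilities of $H(x)$. Adding them gives the consequence. Equality for all $d>0$ makes both tails agree, which determines the distribution.
\end{proof}

Under the hypotheses of Theorem~\ref{thm:tails}, integrating the tails shows that every agent pays at least half of its Random Rank cost. Without monotonicity this fails for every constant, although only slowly. Let $h_n=1+\frac12+\dots+\frac1n$.

\begin{theorem}\label{thm:log}
Consider mechanisms that are strategyproof in expectation and Strong Proportional in expectation.
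\begin{enumerate}
\item[(a)] Every such $f$ satisfies $c_H(t,x)\le h_n\,c_f(t,x)$ for all $t\in X$ and all $x$.
\item[(b)] For every $n\ge4$, there are such a mechanism and a profile on which at least three quarters of the agents pay $O((\log n)^{-1/4})$ times their positive Random Rank cost.
\end{enumerate}
\end{theorem}

\section{Beyond Proportional Fairness}
In this section $X=\R$, and no fairness axiom or target rule is imposed. The factor $\frac12$ nevertheless reappears.

\begin{theorem}\label{thm:half}
Let $f$ be monotone, shift invariant, ex-post efficient and strategyproof in expectation. Then there is a capacity $v$ such that for all $x$ and $r$,
\[
\Pr[f(x)\ge r]\ge\tfrac12\Pr[Z_v(x)\ge r],\qquad
\Pr[f(x)\le r]\ge\tfrac12\Pr[Z_v(x)\le r].
\]
Hence $\E\ell(Z_v(x))\le2\,\E\ell(f(x))$ for every $x$ and every $\ell\ge0$ that is nonincreasing up to some point and nondecreasing from that point on.
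\end{theorem}
\begin{proof}
Fix a nonempty proper $S\subset N$, and let $Y_L=f(x^S(0,L))\in[0,L]$. Let $0<\varepsilon<L/2$. Apply Lemma~\ref{lem:move} twice, once moving $S$ to $L-\varepsilon$ and once moving the other agents to $\varepsilon$. By efficiency and shift invariance,
\[
\E|Y_L-(L-\varepsilon)|\ge L-\varepsilon-\E Y_{L-\varepsilon},\qquad
\E|Y_L-\varepsilon|\ge\E Y_{L-\varepsilon}.
\]
So the sum of the two distances has expectation at least $L-\varepsilon$. This sum equals $L-2\varepsilon$ when $Y_L\in[\varepsilon,L-\varepsilon]$, and it never exceeds $L$. Therefore $\Pr[Y_L\notin[\varepsilon,L-\varepsilon]]\ge\frac12$. Letting $\varepsilon\downarrow0$ gives
\[
\Pr[Y_L=L]+\Pr[Y_L=0]\ge\tfrac12.
\]
The two terms equal $\Pr[f(x^S(-L,0))\ge0]$ and $\Pr[f(x^S(0,L))\le0]$. By monotonicity, both are nonincreasing in $L$. Let $\pi_S^+$ and $\pi_S^-$ be their limits as $L\to\infty$. Then $\pi_S^++\pi_S^-\ge\frac12$, and $\pi_S^+$ is nondecreasing in $S$. Thus $v(S)=\min\{1,2\pi_S^+\}$, with $v(\emptyset)=0$ and $v(N)=1$, is a capacity satisfying
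\[
\pi_S^+\ge\tfrac12v(S),\qquad \pi_S^-\ge\tfrac12(1-v(S)).
\]

Given $x$ and $r$, let $S=\{i:x_i\ge r\}$ and $T=\{i:x_i>r\}$. If $S$ is nonempty and proper, then $x\ge x^S(\min_ix_i,r)$, so $\Pr[f(x)\ge r]\ge\pi_S^+$. If $T$ is nonempty and proper, then $x\le x^T(r,\max_ix_i)$, so $\Pr[f(x)\le r]\ge\pi_T^-$. These are the required bounds, and the remaining cases follow from efficiency.

The bounds extend to open half-lines by taking limits. Each set $\{\ell>s\}$ is a disjoint union of at most two half-lines, so integrating over $s>0$ gives the last statement.
\end{proof}

Two consequences hold for the mechanisms of Theorem~\ref{thm:half}. First, on every profile, an open interval containing no report has probability at most $\frac12$. Second, suppose that $f$ has approximation ratio $\rho$ for the expectation of a social cost that is convex in the facility location and attains its minimum. Taking $\ell$ to be the social cost minus that minimum shows that the universally truthful mechanism $Z_v$ has ratio at most $2\rho-1$. For both the maximum cost~\cite{PT} and the sum of squares~\cite{FW}, the optimal randomized and deterministic ratios, $\frac32$ and $2$, are related in exactly this way.

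With scale invariance we obtain a condition that is also sufficient. Call $f$ \emph{regular} if it is monotone, shift invariant and scale invariant. For $u\in(0,1)$, let
\[
Q_u(x)=\min\{y:\Pr[f(x)\le y]\ge u\}.
\]
If $f$ is regular, then $Q_u$ is nondecreasing and $Q_u(ax+b\mathbf 1)=aQ_u(x)+b$ for $a>0$. In particular, $Q_u$ is $1$-Lipschitz in the maximum norm. By the theorems of Rademacher and Fubini, almost every profile $x$ is \emph{typical}, meaning that $Q_u$ is differentiable at $x$ for almost every $u$. Differentiating the invariance identity in $b$ and in $a$ gives
\begin{equation}\label{eq:euler}
\sum_i\partial_iQ_u(x)=1,\qquad \sum_ix_i\,\partial_iQ_u(x)=Q_u(x).
\end{equation}
At a typical profile, draw $U$ uniformly from $(0,1)$ and let $Y=Q_U(x)$, which is distributed as $f(x)$. Then draw an agent $I$, choosing $i$ with probability $\partial_iQ_U(x)$. We regard $I$ as the agent responsible for the outcome $Y$. Strategyproofness in expectation says that each report is a median of the outcomes for which it is responsible.

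\begin{theorem}\label{thm:median}
Let $f$ be regular.
\begin{enumerate}
\item[(a)] $f$ is strategyproof in expectation if and only if, at every typical profile and for every $i$,
\begin{equation}\label{eq:median}
\max\big\{\Pr[I=i,\,Y<x_i],\ \Pr[I=i,\,Y>x_i]\big\}\le\tfrac12\Pr[I=i].
\end{equation}
\item[(b)] In that case, at every typical profile the numbers $w_i=\partial_im_f(x)$ form a probability vector, and for every convex $\varphi:\R\to\R$,
\[
\tfrac12\varphi(m_f(x))+\tfrac12\sum_iw_i\varphi(x_i)\ \le\ \E\varphi(f(x))\ \le\ \sum_iw_i\varphi(x_i).
\]
\item[(c)] For such $f$ and $\varphi(y)=y^2$, the left inequality is an equality at almost every profile if and only if $f=H_v$ for some capacity $v$.
\end{enumerate}
\end{theorem}

Part (b) says that in this class, at typical profiles, the gradient of the expected location determines the variance and every agent's cost up to a factor of two. By part (c) and Proposition~\ref{prop:fair}, $H$ is the only member of the class that is Strong Proportional in expectation and attains the lower bound almost everywhere.

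The class also contains mechanisms of a different form. For example, choose the midpoint of each pair of consecutive reports with probability $\frac1n$, and each extreme report with probability $\frac1{2n}$. At distinct reports this satisfies \eqref{eq:median}, which suffices by the proof of (a), although it never selects an interior report.

\section{Conclusion and Future Directions}
On the real line, ex-post efficiency and strategyproofness in expectation allow the average to be guaranteed probability $\frac12$ and no more, and only AverageOrRandomRank$-\frac12$ achieves this. The same mechanism is optimal on every profile under Full Proportionality. It is also closest to the average under Strong Proportionality and monotonicity.

We have not characterized all mechanisms that are strategyproof in expectation, and Theorem~\ref{thm:log} shows that non-monotone ones can behave differently. The correct order in that theorem lies between $(\log n)^{1/4}$ and $\log n$. It is also open whether Theorem~\ref{thm:main} has an analogue for the centroid in higher dimensions, where a group no longer has a neighbour to which its excess cost must pass.

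\appendix
\section{Proof of Theorem~\ref{thm:log}}
\begin{proof}[Proof of (a)]
Fix $x$ and $t<r$ in $X$ such that $S=\{i:x_i\ge r\}$ is nonempty, and let $q=|S|/n$. We show that
\begin{equation}\label{eq:weak}
c_f(t,x)\ge q(r-t).
\end{equation}
Obtain $x'$ from $x$ by moving the agents outside $S$ to $t$, and put $g(s)=c_f(s,x'\wedge s)$. Let $s_0=r$, and let $s_1<\dots<s_p$ be the occupied locations of $x'$ above $r$. The profile $x'\wedge s_{l+1}$ is obtained from $x'\wedge s_l$ by moving some agents to $s_{l+1}$. So by Lemma~\ref{lem:move},
\[
g(s_{l+1})\le c_f(s_{l+1},x'\wedge s_l)\le g(s_l)+s_{l+1}-s_l.
\]
Since $x'\wedge s_p=x'$, summing gives $s_p-m_f(x')\le g(s_p)\le g(r)+s_p-r$. Strong Proportionality at $x'\wedge r=x^S(t,r)$ gives $g(r)\le(1-q)(r-t)$. Hence $m_f(x')-t\ge q(r-t)$. As $c_f(t,x)\ge c_f(t,x')\ge m_f(x')-t$, this proves \eqref{eq:weak}.

If the $j$th largest report $r$ exceeds $t$, then $q\ge j/n$, and so $(r-t)/n\le c_f(t,x)/j$. Summing over $j$ gives $A(t,x)\le h_nc_f(t,x)$ for the capacity $|S|/n$. The same bound holds for $B$, and \eqref{eq:max} completes the proof.
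\end{proof}

\begin{proof}[Proof of (b)]
The mechanism lowers the probabilities of the highest reports when they are spread over many scales. Let $k=\lfloor n/4\rfloor$. Let $\kappa(s)=C/\cosh(s/5)$, with $C$ chosen so that $\int\kappa^{4/3}=1$, and let
\[
\lambda(s)=\kappa(s)-\kappa'(s)=\kappa(s)\big(1+\tfrac15\tanh(s/5)\big).
\]
Then $0<\lambda\le\frac65\kappa$ and $|\lambda'|/\lambda\le\frac15+\frac1{20}=\frac14$. For $z\in[0,\infty)^k$, define
\[
\psi_z(s)=\sum_{i:z_i>0}z_i\,\kappa(s-\ln z_i),\qquad M(z)=\Big(\int\psi_z^{4/3}\Big)^{3/4}.
\]
Set $\theta_i(z)=0$ if $z_i=0$. Otherwise set
\begin{equation}\label{eq:theta}
\theta_i(z)=\partial_iM(z)=\int\Big(\frac{\psi_z(s)}{M(z)}\Big)^{1/3}\lambda(s-\ln z_i)\,ds.
\end{equation}
Exponential decay justifies differentiating under the integral, here and below. The map $z\mapsto\psi_z$ is continuous into $L^{4/3}$, so $\theta_i$ is continuous wherever $z_i>0$. We need three further facts.
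\begin{enumerate}
\item[(i)] $0\le\theta_i\le\frac65$, by H\"older's inequality. Hence $\frac1n\sum_i\theta_i\le\frac12$.
\item[(ii)] $M$ is homogeneous of degree one, so $\sum_iz_i\theta_i=M$. If the positive entries of $z$ are all equal, then $M=\sum_iz_i$. By symmetry, each of these entries then has $\theta_i=1$.
\item[(iii)] If all entries are positive, then $\sum_lz_l|\partial_i\theta_l|\le\theta_i$.
\end{enumerate}
To prove (iii), note that $\partial_l\psi_z$ and $\partial_lM$ are nonnegative, with $\sum_lz_l\partial_l\psi_z\le\frac65\psi_z$ and $\sum_lz_l\partial_lM=M$. The integrand $J$ in \eqref{eq:theta} therefore satisfies
\[
\sum_lz_l|\partial_l\ln J|\le\tfrac13\big(\tfrac65+1\big)+\tfrac14=\tfrac{59}{60}.
\]
Integrating gives $\sum_lz_l|\partial_l\theta_i|\le\theta_i$. Finally, $\partial_l\theta_i=\partial_i\theta_l$ because both are second derivatives of $M$.

\emph{The mechanism.} Sort the reports. Let $u_1\le\dots\le u_k$ be the $k$ highest, and let $y$ be the report at a rank drawn uniformly from the other $n-k$ ranks. Put $z_i=u_i-y$. Return $u_i$ with probability $\theta_i(z)/n$, and return $y$ with the remaining probability.

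\emph{Strong Proportionality.} Suppose that $m$ agents are at $\beta$ and the others are at $\alpha<\beta$. If $m\le k$, then $y=\alpha$, and by (ii) the output is $\beta$ with probability $m/n$. If $m>k$, the output is $\alpha$ with probability $\frac{n-m}{n-k}(1-\frac kn)=\frac{n-m}n$. In both cases the mechanism agrees with Random Rank.

\emph{Strategyproofness in expectation.} Fix the rank of $y$. The expected distance from $t$ is
\[
F=|t-y|+\frac1n\sum_l\theta_l(z)\Delta_l,\qquad \Delta_l=|t-u_l|-|t-y|.
\]
Since $|\Delta_l|\le z_l$, the function $F$ is continuous in $(y,u)$, including where some $z_l=0$. Where all $z_l$ are positive, and for $u_i\ne t$ and $y\ne t$ respectively,
\begin{align*}
n\frac{\partial F}{\partial u_i}&=\theta_i\sgn(u_i-t)+\sum_l(\partial_i\theta_l)\Delta_l,\\
\frac{\partial F}{\partial y}&=\Big(1-\frac1n\sum_i\theta_i\Big)\sgn(y-t)-\frac1n\sum_{i,l}(\partial_i\theta_l)\Delta_l.
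\end{align*}
By (i) and (iii), the first term in each line is at least as large in absolute value as the second. So $F$ does not decrease when one of $y,u_1,\dots,u_k$ moves away from $t$. By continuity this remains true when some $z_l=0$. As an agent slides its report away from its location $t$, the order statistics change one at a time, each moving away from $t$. Hence the agent cannot gain.

\emph{The profile.} Place $n-k$ agents at $0$ and the others at $1,\frac12,\dots,\frac1k$. An agent at $0$ pays $h_k/n$ under Random Rank, and by (ii) it pays $M(z)/n$ under our mechanism. Since $\frac1i\le2\ln\frac{i+1}{i}$ and $|\kappa'|\le\kappa/5$,
\[
\psi_z(s)=\sum_{i=1}^k\frac{\kappa(s+\ln i)}i\le4\sum_{i=1}^k\int_{\ln i}^{\ln(i+1)}\kappa(s+r)\,dr\le4\int\kappa.
\]
Also $\int\psi_z=h_k\int\kappa$. Therefore $M(z)=O(h_k^{3/4})$, and the ratio of the two costs is $O((\log n)^{-1/4})$.
\end{proof}

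\section{Proof of Theorem~\ref{thm:median}}
\begin{proof}
(a) We have $c_f(t,x)=\int_0^1|t-Q_u(x)|\,du$. By dominated convergence, its right and left derivatives in $x_i$ at a typical profile are
\[
D^+(t)=\Pr[I=i]-2\Pr[I=i,Y<t],\qquad D^-(t)=2\Pr[I=i,Y>t]-\Pr[I=i].
\]
Strategyproofness in expectation requires $D^+(x_i)\ge0\ge D^-(x_i)$, which is \eqref{eq:median}.

Conversely, suppose that \eqref{eq:median} holds at almost every profile. At those profiles, $D^+(t)\ge0$ for all $t\le x_i$, and $D^-(t)\le0$ for all $t\ge x_i$. For almost every $x_{-i}$, this holds at almost every $x_i$. Since $c_f(t,x)$ is Lipschitz in $x_i$, it is then nonincreasing for $x_i\le t$ and nondecreasing for $x_i\ge t$. So it is minimized at $x_i=t$. Continuity extends this to every $x_{-i}$.

(b) Dominated convergence gives $w_i=\Pr[I=i]$. By \eqref{eq:euler}, $\E[x_I\mid U]=Y$. Hence $m_f(x)=\sum_iw_ix_i$, and Jensen's inequality gives the upper bound. Let $A=\sum_iw_i(x_i-t)^+$ and $B=\sum_iw_i(t-x_i)^+$. By \eqref{eq:median},
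\[
\E(Y-t)^+\ge\sum_i\Pr[I=i,Y\ge x_i]\,(x_i-t)^+\ge\tfrac12A.
\]
Thus $\E|t-Y|=2\E(Y-t)^+-(A-B)\ge B$, and symmetrically $\E|t-Y|\ge A$. The lower bound follows from Lemma~\ref{lem:cx} and \eqref{eq:max}, applied to the capacity $S\mapsto\sum_{i\in S}w_i$.

(c) $(\impliedby)$ Near a profile with distinct reports, $\mu_v$ is linear with coefficients $\Pr[Z_v(x)=x_i]$. So $H_v$ attains the lower bound there.

$(\implies)$ As in Theorem~\ref{thm:convex}, equal variances force equal distributions. So at almost every $x$, the lottery $f(x)$ is the even mixture of $m_f(x)$ and a random dictator with weights $\nabla m_f(x)$. By continuity,
\[
Q_u(x)\in\{x_1,\dots,x_n,m_f(x)\}\qquad\text{for all $u$ and all $x$.}
\]
Fix a profile $x^*$ with distinct reports and an agent $i$ with $x_i^*\ne m_f(x^*)$. All the functions in the last display are $1$-Lipschitz. So there is a neighbourhood of $x^*$, independent of $u$, on which $Q_u(x)=x_i$ if and only if $Q_u(x^*)=x_i^*$. It follows that $\partial_im_f(x)=2\Pr[f(x)=x_i]$ is constant almost everywhere near $x^*$. This covers all agents but at most one, and the partial derivatives sum to one. Hence the Lipschitz function $m_f$ is affine near $x^*$.

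By connectedness, homogeneity and continuity, $m_f$ is linear on each closed cone of profiles with a fixed order. Define the capacity $v(S)=m_f(x^S(0,1))$. Each cone contains a basis of profiles of the form $x^S(0,1)$, on which $m_f$ and $\mu_v$ agree. Since $\mu_v$ is also linear on the cone, $m_f=\mu_v$. Therefore $f(x)$ and $H_v(x)$ have the same distribution at almost every profile, and by continuity of their quantiles at every profile.
\end{proof}
\end{document}
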